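# Topology Preserving Networks that Learn a Prescribed Density Reproducibly: A Threshold at Dimension Four

Claude

*Autonomous unpublished manuscript*

**Abstract—** A one-dimensional topology preserving network can be trained toward a single map: the increasing homeomorphism that carries a prescribed density of neural coordinates to the unknown input density. This paper asks in which dimensions such a map can still be learned. The neural coordinates fill a $d$-dimensional ball. An input is called smooth if its density is smooth and positive on an unknown, possibly nonconvex, smoothly embedded ball in $\mathbb R^d$. A learning law is called reproducible if it converges, uniformly over compact families of inputs, to a density matching homeomorphism determined by the input distribution. For smooth inputs we obtain a law that is reproducible in the uniform norm for every $d$, and with all derivatives for $d\le3$. For $d\ge4$ we prove that no law is reproducible in the $C^1$ norm on the closed ball. For $d\ge6$ and uniform inputs on polyhedral balls, no law is reproducible even in the uniform norm. The impossibility results cover arbitrary randomized algorithms and rest on known theorems about diffeomorphisms of discs. The positive result is a consistency theorem and makes no claim of computational efficiency.

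## I. INTRODUCTION

A topology preserving network learns coordinates on the support of its input. Choi and Horowitz [1] gave this task a precise form. From samples alone, the network should identify an orientation preserving homeomorphism from a known domain onto the unknown support, which carries a prescribed probability density function (pdf) to the input pdf. They proposed a one-dimensional learning law and sketched a Lyapunov analysis for uniform inputs. Kohonen's algorithm [2] may settle in either of two orientations. Their law fixes the orientation, so that different training runs aim at the same coordinates.

The rigorous theory of self-organization is largely one-dimensional [3], [4]. In higher dimensions infinitely many homeomorphisms match the two densities, and a learning law has to choose among them. Optimal and triangular transport maps provide a choice, and can be estimated, on suitable convex or product domains [5], [6]. On nonconvex supports the optimal map can be discontinuous [7], [8]. These methods therefore leave open whether any law can do in dimension $d$ what [1] set out to do in dimension one.

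Topological obstructions to learning are known for encoders of noncontractible manifolds [9], for canonicalization under a symmetry group [10], and for replicable classification [11]. Here every support is a ball, and the rotational ambiguity can be removed. The closest work is that of Kvalheim [12], who used the space of embedded discs, and its weak contractibility for $d\le3$, to study spaces of Lyapunov functions.

This paper answers the question for smooth inputs in every dimension. Convergence is always required to be uniform over compact families of inputs. Any bound on the training time in terms of the geometry and smoothness of the input would imply such uniformity. There are three results.

First, a single law learns a density matching homeomorphism for all smooth inputs, with bounded distortion, and its limit depends only on the input distribution. For $d\le3$ all derivatives converge up to the boundary (Theorem III-B.2). The winning probabilities approach the prescribed ones as the lattice is refined.

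Second, for every $d\ge4$ convergence of first derivatives up to the boundary is impossible. For each $k$ there is a compact family on which every law, at every sample size, meets an input for which no single solution of bounded distortion is approximated with probability above $1/(k+1)$ (Theorem IV-A.1).

Third, for $d\ge6$ there is a compact family of uniform inputs on polyhedral balls on which even the values of the map cannot be learned reproducibly (Theorem IV-B.2).

The deep topological inputs are due to Smale [13], Hatcher [14], Watanabe [15], and Botvinnik and Watanabe [16]. The present paper adds a measure preserving selection of coordinates, an estimator for it, and arguments that turn the topology into bounds for algorithms that need not be continuous in their data.

## II. PROBLEM STATEMENT

### A. Inputs and target maps

Let $X$ be the closed unit ball of $\mathbb R^d$, and let $\nu$ be a prescribed distribution on $X$ with a smooth positive pdf $f_X$. Smooth means $C^\infty$ up to the boundary. We write $\|v\|_r$ for the largest supremum norm of the derivatives of $v$ of order at most $r$.

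Let $\mathcal E$ be the space of smooth orientation preserving embeddings $X\to\mathbb R^d$, with the $C^\infty$ topology. Let $\mathcal D$ be the space of their images, with the quotient topology.

A *smooth input* is a distribution $\mu$ whose support $\Omega$ belongs to $\mathcal D$ and whose pdf $f$ is smooth and positive on $\Omega$. Smooth inputs form a space $\mathcal P$. In it, $\mu_n\to\mu$ means that the supports have parametrizations $e_n\to e$ in $\mathcal E$ such that $f_n\circ e_n\to f\circ e$ in $C^\infty$.

A *target map* of an input $\mu$ is an orientation preserving homeomorphism $v$ from $X$ onto the support of $\mu$ that carries $\nu$ to $\mu$. For a $C^1$ diffeomorphism this means

$$f_X(x)=\det Dv(x)\,f(v(x)).\tag{1}$$

We denote by $\mathcal S_\Lambda(\mu)$ the set of target maps that are $C^1$ diffeomorphisms with $\sup|D(v^{-1})|<\Lambda$.

### B. Reproducible learning laws

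A *learning law* is a sequence of Borel maps that produce an output $\hat u_t\in C^r(X,\mathbb R^d)$ from independent samples $y_1,\dots,y_t$ of $\mu$ and an independent random seed. The weight of the neuron with coordinate $\gamma\in X$ is $\hat u_t(\gamma)$. No architecture or update rule is assumed.

A *compact family* of inputs is a family $\mu_\theta$, indexed by a compact metric space $\Theta$, that is continuous in total variation. It is a *compact smooth family* if $\theta\mapsto\mu_\theta$ is continuous into $\mathcal P$.

**Definition II-B.1:** A law is *$C^r$-reproducible* on a compact family if each input $\mu$ in the family has a target map $u_\mu$, a $C^r$ diffeomorphism when $r\ge1$, such that for every $\epsilon>0$

$$\lim_{T\to\infty}\ \sup_{\theta\in\Theta}\ \Pr\nolimits_\theta\Big[\sup_{t\ge T}\|\hat u_t-u_{\mu_\theta}\|_r>\epsilon\Big]=0.\tag{2}$$

Fix $t$ and let $P_\theta$ be the distribution of $\hat u_t$. Every learning law satisfies

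$$|P_\theta(O)-P_{\theta'}(O)|\le t\,\|\mu_\theta-\mu_{\theta'}\|_{TV}\tag{3}$$

for all Borel sets $O$. This is the only property of learning laws used in Section IV. In particular, the laws there may be designed with full knowledge of the family.

### C. The space of supports

Let $d\ge2$, and let $G$ be the group of orientation preserving diffeomorphisms of $X$. Using a boundary chart, identify $Q=[0,1]^d$ with a subset of $X\setminus\{0\}$ that meets $\partial X$ in its bottom face $\{x_d=0\}$. Put

$$Q_0=[\tfrac13,\tfrac23]^{d-1}\times[0,\tfrac13],\qquad \Gamma=\{g\in G:\ g=\mathrm{id}\text{ outside }Q_0\}.$$

The group $\Gamma$ is a model of the concordance group $C(D^{d-1})$. We write $\mathrm{Diff}_\partial(D^m)$ for the diffeomorphisms of the $m$-disc that are the identity near its boundary, and $B$ for classifying spaces. The following facts are known.

**(T1)** The map $\mathcal E\to\mathcal D$ is a principal $G$-bundle. Its base is a separable metrizable Fréchet manifold, whose charts describe nearby boundaries as normal graphs [17], [12]. Hence $\mathcal D$ has the homotopy type of a CW complex [18].

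**(T2)** Composition $SO(d)\times\Gamma\to G$ is a weak homotopy equivalence. There is a fibration sequence $\mathrm{Diff}_\partial(D^d)\to C(D^{d-1})\to\mathrm{Diff}_\partial(D^{d-1})$. Both statements are classical consequences of isotopy extension; see [14, Appendix].

**(T3)** $\mathrm{Diff}_\partial(D^m)$ is contractible for $m\le3$ [13], [14].

**(T4)** For each $m\ge4$, some element of $\pi_{2m-6}BC(D^m)$ has an image of infinite order in $\pi_{2m-6}B\mathrm{Diff}_\partial(D^m)$. This is [16, Theorems 1.1 and 1.3] for graphs with four vertices, building on [15].

The next lemma collects the consequences that we need.

**Lemma II-C.1:**

(a) The map $\mathcal E\to\mathcal D$ is null-homotopic.

(b) There are an open cover $U_1,U_2,\dots$ of $\mathcal D$ and continuous sections $e_j:U_j\to\mathcal E$ such that $e_i(\Omega)^{-1}e_j(\Omega)\in\Gamma$ on overlaps. For $d\le3$ one can take $U_1=\mathcal D$.

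(c) Let $d\ge4$. There are an even $q\ge2$ and a class $\zeta\in H^q(\mathcal D;\mathbb R)$ such that, for every $k\ge1$, some continuous map $F:(S^q)^k\to\mathcal D$ has $(F^*\zeta)^k\ne0$.

*Proof:* The homotopy

$$e_s(x)=s\,e(0)+\frac{e(sx)-e(0)}{s}\tag{4}$$

deforms $e$ to the linear map $De(0)$. Gram–Schmidt orthonormalization then deforms it to a rotation. Every rotation has image $X$, which proves (a).

Let $G_*=\{g\in G: g(0)=0,\ Dg(0)=I\}$. This is the fibre of the bundle $G\to\operatorname{int}X\times GL_d^+$ given by $g\mapsto(g(0),Dg(0))$. The projection restricts to a homotopy equivalence on $SO(d)$, so $SO(d)\times G_*\to G$ is a weak equivalence. By (T2), so is the inclusion $\Gamma\to G_*$.

The bundle $\mathcal D'=\{(\Omega,y):y\in\operatorname{int}\Omega\}\to\mathcal D$ has contractible fibres. It therefore has a section, which is a homotopy equivalence. The embeddings with $De(0)=I$ form a principal $G_*$-bundle over $\mathcal D'$ under $e\mapsto(e(X),e(0))$, and (4) contracts its total space.

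Pulling back along the section reduces $\mathcal E\to\mathcal D$ to $G_*$, and gives weak equivalences $\mathcal D\to BG_*\leftarrow B\Gamma$. By (T1) the first map lifts to $B\Gamma$ up to homotopy. The structure group therefore reduces to $\Gamma$, which is the first assertion of (b). For $d\le3$, (T2) and (T3) make $\Gamma$ weakly contractible, so the bundle is trivial.

For $d\ge5$, (T4) gives an element $\alpha\in\pi_qB\Gamma$ of infinite order with $q=2d-8$. For $d=4$ we have $\Gamma\simeq\mathrm{Diff}_\partial(D^4)$ by (T2) and (T3), and (T4) gives such an element with $q=2$.

Choose $k$ homotheties, centred on the bottom face of $Q_0$, that shrink $Q_0$ onto disjoint sub-boxes. Conjugation by them defines a homomorphism $\Gamma^k\to\Gamma$. Its restriction to each factor is homotopic to the identity through homomorphisms. Thus $B\Gamma$ is a connected H-space, and its rational Hurewicz map is injective by the Cartan–Serre theorem. Choose $\zeta$ with $\zeta(\alpha)=1$, and let $F$ be the product of $k$ copies of $\alpha$.

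Then $F^*\zeta=x_1+\dots+x_k$, where $x_i$ is the generator coming from the $i$th sphere. Since $q$ is even, $(F^*\zeta)^k=k!\,x_1\cdots x_k\ne0$. ◇

For $d=1$ the increasing affine parametrization is a global section $e_1$. Section III then applies as it does for $d=2,3$.

## III. A REPRODUCIBLE LEARNING LAW

The law has two parts: a rule that selects a target map for each smooth input, and a kernel estimate of the input to which the rule is applied.

### A. Selection of the target map

We first recall Moser's construction [19]. Let $\rho_0,\rho_1$ be smooth positive pdfs on $X$. Let $Y$ be a vector field tangent to $\partial X$ with $\operatorname{div}Y=\rho_0-\rho_1$. The time-one flow of $Y/((1-s)\rho_0+s\rho_1)$ then carries $\rho_0$ to $\rho_1$.

Taking for $Y$ the gradient of the solution of the Neumann problem gives a map $M(\rho_0,\rho_1)\in G$. It depends continuously on the densities in $C^\infty$, and it is the identity when they agree.

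If $p_0=\rho_0-\rho_1$ is supported in $Q_0$, there is a second choice. Work in the coordinates of $Q$, and fix smooth one-dimensional pdfs $\chi_l$ supported inside the $l$th side of $Q_0$. Set

$$p_l=\chi_l(x_l)\int_0^1p_{l-1}\,dx_l,\qquad Y_l=\int_0^{x_l}(p_{l-1}-p_l)\,dx_l .$$

Since $p_d=0$, we have $\operatorname{div}Y=p_0$. The field is supported in $Q_0$, and $Y_d=0$ on the bottom face. Its flow gives a map $M_0(\rho_0,\rho_1)\in\Gamma$, which also depends continuously on the densities.

**Proposition III-A.1:** One can assign to each $\mu\in\mathcal P$ a target map $u_\mu\in\mathcal E$ so that, whenever $\mu_n\to\mu$:

1. $u_{\mu_n}\to u_\mu$ uniformly on $X$, and in $C^\infty$ on compact sets that avoid one boundary point depending on $\mu$;
2. the first derivatives of $u_{\mu_n}$ and $u_{\mu_n}^{-1}$ are bounded uniformly in $n$;
3. if $d\le3$, then $u_{\mu_n}\to u_\mu$ in $C^\infty$ on all of $X$.

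*Proof:* Let $\mu$ have support $\Omega$. For each $j$ with $\Omega\in U_j$, let $\rho_j$ be the pdf on $X$ that $e_j=e_j(\Omega)$ carries to $\mu$. For $d\le3$ the map $u_\mu=e_1\circ M(f_X,\rho_1)$ has all the stated properties. For $d\ge4$ we join the local choices by a measure preserving version of the Alexander trick.

*Step 1: a common density.* Let $\lambda_j$ be a locally finite partition of unity with $\operatorname{supp}\lambda_j\subset U_j$. The $\rho_j$ agree outside $Q_0$, because the $e_j$ do. Put

$$\rho=\sum_j\lambda_j(\Omega)\rho_j,\qquad v_j=e_j\circ M_0(\rho,\rho_j).$$

Each $v_j$ carries $\rho$ to $\mu$. Hence $g_{ij}=v_i^{-1}v_j$ lies in $\Gamma$ and preserves $\rho$.

*Step 2: shrinking.* Normalize $\rho|_Q$ to a pdf. Define $\kappa:Q\to Q$ by letting $\kappa_l$ be the conditional distribution function of $x_l$ given $x_1,\dots,x_{l-1}$. This is the Knothe–Rosenblatt map. It is a diffeomorphism that preserves each face and carries $\rho|_Q$ to a constant density.

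Let $o$ be the centre of the bottom face. For $0<s\le1$ put

$$T_s(x)=\kappa^{-1}\big(o+s(\kappa(x)-o)\big).$$

This map multiplies $\rho$-measure by $s^d$. For $g\in\Gamma$, let $A_s(g)$ equal $T_sgT_s^{-1}$ on $T_s(Q)$ and the identity elsewhere. Put $A_0(g)=\mathrm{id}$.

Each $A_s:\Gamma\to G$ is a homomorphism, and $A_1(g)=g$. If $g$ preserves $\rho$, so does $A_s(g)$. The factors $s$ and $s^{-1}$ cancel in the chain rule, so

$$\sup|DA_s(g)|\le(\sup|D\kappa|\,\sup|D\kappa^{-1}|)^2\sup|Dg|.\tag{5}$$

*Step 3: gluing.* We use a telescoping product, as in the usual proof of homotopy invariance of bundles. Let $s_j=\sum_{l\ge j}\lambda_l(\Omega)$, so that $s_1=1$ and $s_j=0$ for large $j$. Choose any $i$ with $\Omega\in U_i$ and define

$$w=v_i\circ R_1\circ R_2\circ\cdots,\qquad R_j=A_{s_j}(g_{ij})\circ A_{s_{j+1}}(g_{ij})^{-1}.\tag{6}$$

Here $R_j=\mathrm{id}$ when $\lambda_j(\Omega)=0$.

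If $i$ is replaced by $i'$, then $R_j$ becomes $A_{s_j}(g_{i'i})R_jA_{s_{j+1}}(g_{i'i})^{-1}$. The inserted factors cancel in the product, except for $A_1(g_{i'i})=g_{i'i}$ on the left. Since $v_{i'}g_{i'i}=v_i$, the map $w$ does not depend on $i$. It carries $\rho$ to $\mu$, so

$$u_\mu=w\circ M(f_X,\rho)$$

is a smooth target map.

*Step 4: continuity.* Let $\mu_n\to\mu$, and let $J$ be the finite set of $j$ with $\Omega\in\operatorname{supp}\lambda_j$. For large $n$, formula (6) can be evaluated with a fixed $i\in J$ and the factors $j\in J$. The objects $\rho,\kappa,v_i,g_{ij}$ converge in $C^\infty$, and the scales $s_j$ converge. Assertion 2 follows from (5).

A factor $A_s(g_{ij})^{\pm1}$ whose scale has a positive limit converges in $C^\infty$. The other factors stand at the right end of (6), because the scales are nonincreasing. They are supported in sets that shrink to the boundary point $\kappa^{-1}(o)$. This proves assertion 1. ◇

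### B. Kernel learning algorithm

Let $K$ be a smooth pdf supported in the unit ball. For $t\ge3$ put

$$r_t=t^{-1/(4d)},\qquad \sigma_t=1/\log t,\qquad K_t(y)=\sigma_t^{-d}K(y/\sigma_t).$$

Let $W_t$ be the union of the open balls of radius $r_t$ about the samples, as in the support estimator of Devroye and Wise [20]. Let $\hat a_t(y)$ be the distance from $y$ to the complement of $W_t$. Define

$$\hat\Omega_t=\{K_t*\hat a_t\ge3\sigma_t\},\qquad \hat f_t(y)=\frac1t\sum_{l=1}^tK_t(y-y_l).\tag{7}$$

Suppose that $3\sigma_t$ is a regular value, that $\hat\Omega_t\in\mathcal D$, and that $\hat f_t>0$ on $\hat\Omega_t$. In that case let $\hat\mu_t$ be the normalized restriction of $\hat f_t$ to $\hat\Omega_t$. Otherwise let $\hat\mu_t=\nu$. The three conditions together are open in $(K_t*\hat a_t,\hat f_t)$, so $\hat\mu_t$ is a Borel function of the samples. The output of the law is

$$\hat u_t=u_{\hat\mu_t}.\tag{8}$$

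Every output is an orientation preserving embedding, so the network never folds during training.

Call a sample of size $t$ *typical* for $\mu$ if it lies in the support and its empirical distribution function is uniformly within $t^{-1/3}$ of the true one. By Kiefer's inequality [21], a sample fails to be typical with probability at most $C_d\exp(-t^{1/3})$, for every $\mu$.

**Lemma III-B.1:** Let $\mu_n\to\mu$ in $\mathcal P$ and $t_n\to\infty$. If $\hat\mu_{t_n}$ is computed from a sample typical for $\mu_n$, then $\hat\mu_{t_n}\to\mu$ in $\mathcal P$.

*Proof:* Write $t=t_n$, and take $n$ large. Let $a_n$ and $a$ be the signed distances to $\partial\Omega_n$ and $\partial\Omega$, positive inside. Then $a_n\to a$ uniformly on $\mathbb R^d$, and in $C^\infty$ on a fixed collar of $\partial\Omega$.

A cube of diameter $r_t$ centred in $\Omega_n$ has $\mu_n$-measure at least $ct^{-1/4}$, with $c>0$ independent of $n$. This exceeds $2^dt^{-1/3}$, so the cube contains a sample. Thus $W_t$ contains $\Omega_n$ and lies in its open $r_t$-neighbourhood. Following outer normals of $\partial\Omega_n$ gives

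$$0\le\hat a_t-a_n^+\le r_t,\qquad a_n^+=\max(a_n,0).$$

Consider

$$\psi_n=K_t*a_n+K_t*(\hat a_t-a_n^+)-3\sigma_t.$$

Where $a_n\ge\sigma_t$, this function equals $K_t*\hat a_t-3\sigma_t$. Elsewhere both functions are at most $r_t-\sigma_t<0$. Therefore

$$\hat\Omega_t=\{\psi_n\ge0\}\subset\{a_n\ge\sigma_t\}.\tag{9}$$

The derivatives of order $l$ of the middle term of $\psi_n$ are $O(r_t\sigma_t^{-l})$, which tends to zero. Hence $\psi_n\to a$ uniformly, and in $C^\infty$ on a smaller collar. By the implicit function theorem, zero is a regular value and $\partial\hat\Omega_t$ is a normal graph over $\partial\Omega$ that tends to zero in $C^\infty$. So $\hat\Omega_t\to\Omega$ in $\mathcal D$.

Integration by parts against the two distribution functions shows that the derivatives of order $l$ of $\hat f_t-K_t*f_n$ are $O(t^{-1/3}\sigma_t^{-l-d})$. By (9), a kernel centred in $\hat\Omega_t$ is supported in $\Omega_n$. Each derivative of $K_t*f_n-f_n$ is therefore $O(\sigma_t)$ on $\hat\Omega_t$. Thus all derivatives of $\hat f_t-f_n$ tend to zero uniformly on $\hat\Omega_t$, and the normalizing constant tends to one. Since $\mu_n\to\mu$, the lemma follows. ◇

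**Theorem III-B.2:** For every $d\ge1$, the law (7)–(8) is $C^0$-reproducible on every compact smooth family. For each such family there is a constant that bounds the first derivatives of $\hat u_t$ and $\hat u_t^{-1}$, almost surely for all large $t$. If $d\le3$, the law is $C^r$-reproducible on every compact smooth family for every $r$.

*Proof:* Fix the family and $\epsilon>0$. Let $r=0$ if $d\ge4$, and let $r$ be arbitrary otherwise. We claim that, for all large $t$, every $\mu$ in the family and every typical sample satisfy $\|\hat u_t-u_\mu\|_r\le\epsilon$.

Otherwise there are counterexamples with $t_n\to\infty$ and, by compactness, $\mu_n\to\mu$. By Lemma III-B.1 and Proposition III-A.1, both $\hat u_{t_n}$ and $u_{\mu_n}$ converge to $u_\mu$, a contradiction. The same argument gives the derivative bound.

Finally, the probability that some sample of size $t\ge T$ is not typical is at most $C_d\sum_{t\ge T}\exp(-t^{1/3})$. This tends to zero independently of $\mu$. ◇

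We now return to the winning probabilities of [1]. Place neurons at $\gamma\in h\mathbb Z^d\cap X$. Let $p_\gamma^o$ be the $\nu$-measure of the set of points whose nearest neuron coordinate is $\gamma$. Let $p_\gamma(t)$ be the probability that $\hat u_t(\gamma)$ is the weight nearest to a new input sample.

**Corollary III-B.3:** For each smooth input, almost surely,

$$\lim_{h\to0}\ \lim_{t\to\infty}\ \sum_\gamma|p_\gamma(t)-p^o_\gamma|=0.$$

*Proof:* Write $u=u_\mu$. The weights converge to the distinct points $u(\gamma)$, so $p_\gamma(t)$ converges to the mass $p_\gamma$ of the Voronoi cell of $u(\gamma)$.

Let $\gamma$ range over a compact subset of $\operatorname{int}X$. After centring at $u(\gamma)$ and scaling by $1/h$, the limiting weights approach the lattice $Du(\gamma)\mathbb Z^d$ on bounded sets, uniformly in $\gamma$. The Voronoi cell of this lattice has volume $\det Du(\gamma)$. By (1),

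$$p_\gamma=(1+o(1))h^df_X(\gamma)=(1+o(1))p_\gamma^o.$$

Both vectors sum to one, so exhausting the interior finishes the proof. ◇

## IV. OBSTRUCTIONS IN HIGHER DIMENSIONS

### A. Smooth inputs in dimension at least four

Proposition III-A.1 confines any loss of smooth convergence to one boundary point. We now show that for $d\ge4$ no algorithm can remove this loss.

Cup products are a classical tool for bounding the number of branches of a selection [22], [23]. The output of a randomized law has no given branches, so the main step below is to construct them.

**Theorem IV-A.1:** Let $d\ge4$ and $k\ge1$. There are a compact smooth family of uniform distributions $\mu_\theta$ and a constant $c>0$ with the following property. For every learning law with $C^1$ outputs, every $t$, and every $\Lambda\ge1$, some $\theta$ satisfies

$$\Pr\nolimits_\theta\big[\|\hat u_t-v\|_1<c/\Lambda\big]\le\frac1{k+1}\qquad\text{for all }v\in\mathcal S_\Lambda(\mu_\theta).\tag{10}$$

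In particular, no law is $C^1$-reproducible on this family.

*Proof:* Take $\Theta=(S^q)^k$ and $\Omega_\theta=F(\theta)$ from Lemma II-C.1(c). Let $\mu_\theta$ be uniform on $\Omega_\theta$. Let $\omega$ be a closed $q$-form representing $F^*\zeta$, so that

$$\int_\Theta\omega^k\ne0.\tag{11}$$

By compactness the boundaries $\partial\Omega_\theta$ have normal collars of a common width. There is also a $\delta\in(0,1)$ with the following property. Every smooth $g:\Omega_\theta\to\mathbb R^d$ with $\|g-\mathrm{id}\|_1<\delta$ is an orientation preserving embedding, and $g(\partial\Omega_\theta)$ is a normal graph in the collar. Indeed, $g-\mathrm{id}$ has Lipschitz constant $O(\delta)$, and the normal projection of $g|_{\partial\Omega_\theta}$ is $C^1$-close to the identity. Set

$$L=k^2,\qquad c=\frac{\delta}{20\cdot100^L},\qquad \epsilon=c/\Lambda,\qquad \epsilon_l=100^l\epsilon.$$

Suppose that (10) fails for every $\theta$.

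*Step 1: at most $k$ clusters.* For each $\theta$, the open $C^1$ ball of radius $\epsilon$ about some $v\in\mathcal S_\Lambda(\mu_\theta)$ has $P_\theta$-measure greater than $1/(k+1)$. The same holds for a slightly smaller ball. By smooth approximation [24, Ch. 2], we may therefore replace $v$ by a smooth diffeomorphism onto $\Omega_\theta$ with $|D(v^{-1})|<\Lambda$. Condition (1) is no longer needed.

By (3) and compactness, there are finitely many such maps $v_i$ and an open cover $O_i^0$ of $\Theta$ such that, for $\theta\in O_i^0$:

- the open $\epsilon$-ball about $v_i$ has $P_\theta$-measure greater than $1/(k+1)$;
- some diffeomorphism $g_{i,\theta}:\Omega_\theta\to v_i(X)$ satisfies $\|g_{i,\theta}-\mathrm{id}\|_1<\delta/4$.

For a fixed $\theta$, no $k+1$ of these balls are pairwise disjoint. Hence the maps $v_i$ with $\theta\in O_i^0$ all lie within $2\epsilon$ of a set of at most $k$ of them, which we call the centres at $\theta$.

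*Step 2: smooth merging of the clusters.* Let $V$ be the finite-dimensional span of the $v_i$, with norm $\|\cdot\|_1$. Choose smooth functions $\phi_l:V\to[0,1]$ that equal one on the ball of radius $\epsilon_l$ and vanish outside the ball of radius $2\epsilon_l$.

Start from $w_i^0=v_i$. For $l=1,\dots,L$, take a smooth partition of unity $\beta_i^l$ with supports in $O_i^{l-1}$. On $O_i^l=\{\beta_i^l>0\}$ define

$$w_i^l=\frac{\sum_j\beta_j^l\,\phi_l(w_j^{l-1}-w_i^{l-1})\,w_j^{l-1}}{\sum_j\beta_j^l\,\phi_l(w_j^{l-1}-w_i^{l-1})}.\tag{12}$$

The denominator is at least $\beta_i^l$, so $w_i^l:O_i^l\to V$ is smooth. Stage $l$ moves each point by at most $2\epsilon_l$. Writing $w_i=w_i^L$, we obtain $\|w_i-v_i\|_1<3\epsilon_L$.

We claim that at each $\theta$ the points $w_i(\theta)$ with $\theta\in O_i^L$ take at most $k$ distinct values. Assign each $v_i$ with $\theta\in O_i^0$ to a centre within $2\epsilon$ of it. The $L$ intervals $[\epsilon_l/2,3\epsilon_l]$ are disjoint, and there are fewer than $L$ pairs of centres. So for some $l$ the $l$th interval contains no distance between centres.

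Before stage $l$, each point is within $2(\epsilon_0+\dots+\epsilon_{l-1})<\epsilon_l/40$ of its centre. Consequently $\phi_l(w_j^{l-1}-w_i^{l-1})$ equals one if the two centres are closer than $\epsilon_l/2$, and zero otherwise. The right side of (12) then depends on $i$ only through its centre. Points with the same centre coincide after stage $l$, and (12) keeps equal points equal. This proves the claim.

*Step 3: a primitive of $\omega$.* Consider the smooth manifold

$$Z=\bigcup_iO_i^0\times\{w\in V:\|w-v_i\|_1<3\epsilon_L\}\subset\Theta\times V,$$

with projection $\pi:Z\to\Theta$. For $(\theta,w)$ in the $i$th set, the map $g=w\circ v_i^{-1}\circ g_{i,\theta}$ satisfies

$$\|g-\mathrm{id}\|_1\le6\Lambda\epsilon_L+\delta/4<\delta.$$

Hence $w\in\mathcal E$, and the boundary of $w(X)$ is a normal graph over $\partial\Omega_\theta$. The graph function depends continuously on $(\theta,w)$. Scaling it to zero gives a homotopy from $(\theta,w)\mapsto w(X)$ to $F\circ\pi$.

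The first map factors through $\mathcal E$, so it is null-homotopic by Lemma II-C.1(a). Therefore $\pi^*\omega=d\eta$ for a smooth form $\eta$ on $Z$.

*Step 4: the contradiction.* Let $\eta_i$ be the pullback of $\eta$ by $\theta\mapsto(\theta,w_i(\theta))$. Then $d\eta_i=\omega$ on $O_i^L$. Take a smooth partition of unity $\lambda_i$ with supports in $O_i^L$, and put

$$\omega'=\omega-d\sum_i\lambda_i\eta_i=-\sum_id\lambda_i\wedge\eta_i.$$

Remove from $\Theta$ the boundaries of the finitely many closed sets

$$\{\theta\in\operatorname{supp}\lambda_i\cap\operatorname{supp}\lambda_j:\ w_i(\theta)=w_j(\theta)\},$$

including those with $i=j$. What remains is open and dense.

Near a remaining point, the indices whose supports contain the point split into $n\le k$ classes, and within each class the maps $w_i$ are identical. Let $\bar\lambda_a$ be the total weight of class $a$, and let $\bar\eta_a$ be its common form. Since the weights sum to one,

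$$\omega'=-\sum_{a=2}^nd\bar\lambda_a\wedge(\bar\eta_a-\bar\eta_1).$$

Every term of $(\omega')^k$ repeats one of at most $k-1$ one-forms, and so vanishes. By continuity, $(\omega')^k=0$ on all of $\Theta$. Since $\omega'$ is cohomologous to $\omega$, this contradicts (11). Thus (10) holds for some $\theta$.

*Step 5: reproducibility.* Suppose that (2) held with $r=1$. Given $b>0$, choose $t$ so that $\|\hat u_t-u_{\mu_\theta}\|_1\le b$ with probability above $2/3$ for all $\theta$. By (3), $\|u_{\mu_\theta}-u_{\mu_{\theta'}}\|_1\le2b$ whenever $\theta'$ is close to $\theta$. So the limit is continuous in $\theta$. By compactness it lies in $\mathcal S_\Lambda(\mu_\theta)$ for a single $\Lambda$. Then (2) contradicts (10). ◇

**Remark IV-A.2:** By Proposition III-A.1, the sets $\mathcal S_\Lambda(\mu_\theta)$ are all nonempty once $\Lambda$ is large. Now run a law twice, independently, on the input given by the theorem. Consider the event that the first output is within $c/(2\Lambda)$ of $\mathcal S_\Lambda(\mu_\theta)$ and the second is within $c/(2\Lambda)$ of the first, both strictly and in $C^1$. Conditioning on the first run shows that this event has probability at most $1/(k+1)$.

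The theorem also limits the mean ODE and Lyapunov method of [1]. Let $z(\tau,\theta)\in C^1(X,\mathbb R^d)$ be the output at time $\tau$ of deterministic dynamics driven by $\mu_\theta$. Assume that it is continuous in $\theta$ for each $\tau$. Let $\Delta(\tau,\theta)$ be its $C^1$ distance to $\mathcal S_\Lambda(\mu_\theta)$.

**Corollary IV-A.3:** On the family of Theorem IV-A.1, for every $\tau$ some $\theta$ has $\Delta(\tau,\theta)\ge c/\Lambda$. Suppose also that the solution set is uniformly stable, in the sense that for some $b>0$

$$\Delta(\tau,\theta)<b\ \Longrightarrow\ \Delta(\tau',\theta)<c/\Lambda\quad\text{for all }\tau'\ge\tau.$$

Then there is a single $\theta$ with $\Delta(\tau,\theta)\ge b$ for all $\tau$.

*Proof:* Steps 1–4 used (3) only to know that $\theta\mapsto P_\theta(O)$ is lower semicontinuous for open $O$. This also holds for the point mass at $z(\tau,\theta)$, which proves the first assertion.

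For $\theta'$ near $\theta$, Moser's construction gives a diffeomorphism close to the identity that carries $\mu_\theta$ to $\mu_{\theta'}$. Hence the sets $\{\theta:\Delta(\tau,\theta)<b\}$ are open. If they covered $\Theta$, finitely many would suffice. At the largest of the corresponding times, stability would contradict the first assertion. ◇

### B. Polyhedral inputs in dimension at least six

We finally show that the $C^0$ part of Theorem III-B.2 fails for nonsmooth boundaries. Let $\mathrm{Top}(m)$ be the homeomorphism group of $\mathbb R^m$, and let PL stand for piecewise linear. We use four further known facts.

**(T5)** For $m\ge5$ and $q\ge1$, Morlet's theorem gives

$$\pi_qB\mathrm{Diff}_\partial(D^m)\cong\pi_{q+m}(\mathrm{Top}(m)/O(m)).$$

By its version for concordances, classes that come from $\pi_qBC(D^m)$ map to zero in $\pi_{q+m}(\mathrm{Top}(m+1)/O(m+1))$ [25], [26, Essay V].

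**(T6)** For $m\ge5$, the maps from the PL to the topological homeomorphism groups of $\mathbb R^m$ and of $S^m$ are isomorphisms on $\pi_j$ for $j\ge4$ [26, Essay V]. By the Alexander trick, the same holds for $D^{m+1}$.

**(T7)** An $\mathbb R^d$-bundle over a finite complex is trivial if it contains a trivial $\mathbb R^d$-bundle as an open subbundle [27].

**(T8)** The homeomorphism group of $X$ is locally contractible in the uniform topology [28].

The construction uses the difference between a disc bundle and its interior, a theme that goes back to Browder [29].

**Lemma IV-B.1:** Let $d\ge6$, and let $\Theta$ be a PL sphere of dimension $3d-8$. There is a compact polyhedron $E\subset\Theta\times\mathbb R^d$ such that $E\to\Theta$ is a PL bundle of closed $d$-discs that is not topologically trivial.

*Proof:* Put $m=d-1$ and $j=3m-6$. By (T4) and (T5), some $\beta\in\pi_j(\mathrm{Top}(m)/O(m))$ has infinite order and maps to zero in $\pi_j(\mathrm{Top}(d)/O(d))$.

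The groups $\pi_{j-1}O(m)$ and $\pi_jO(d)$ are finite. Indeed, $\pi_iO(l)$ is finite for $i>2l-3$, and the one remaining case $\pi_9O(6)$ is also finite. By the exact homotopy sequences, a nonzero multiple of $\beta$ lifts to a class $\tilde\beta\in\pi_j\mathrm{Top}(m)$ whose image in $\pi_j\mathrm{Top}(d)$ is zero. It defines an $\mathbb R^m$-bundle $\xi$ over $\Theta=S^{j+1}$ with $\xi\times\mathbb R$ trivial.

Let $\Sigma$ be the fibrewise one-point compactification of $\xi$. Since $O(m+1)$ acts transitively on $S^m$, there is a natural homeomorphism

$$\mathrm{Top}(m)/O(m)\cong\mathrm{Homeo}(S^m)/O(m+1).$$

Thus $\tilde\beta$ remains nonzero in $\pi_j\mathrm{Homeo}(S^m)$, and $\Sigma$ is nontrivial. The fibrewise closed cone $E$ on $\Sigma$ is then a nontrivial disc bundle. Give it a PL structure by (T6).

Attach an outer collar $\partial E\times[0,1)$ to $E$. The result is a PL $\mathbb R^d$-bundle $E'$, which is topologically the open cone on $\Sigma$. It contains the trivial bundle $\xi\times(0,\infty)$ as an open subbundle. Hence $E'$ is topologically trivial by (T7), and PL trivial by (T6). A PL trivialization embeds $E$ fibrewise in $\Theta\times\mathbb R^d$. ◇

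Let $\Omega_\theta\subset\mathbb R^d$ be the fibres of $E$, and let $\mu_\theta$ be uniform on $\Omega_\theta$. Each $\Omega_\theta$ is a polyhedral ball made of a bounded number of convex pieces. Each $\mu_\theta$ has target maps, by the Oxtoby–Ulam theorem [30].

As $\theta'\to\theta$, the symmetric difference of the two supports lies in shrinking neighbourhoods of the null set $\partial\Omega_\theta$. So the $\mu_\theta$ form a compact family.

**Theorem IV-B.2:** Let $d\ge6$. For this family there is an $\epsilon>0$ with the following property. For every learning law with continuous outputs and every $t$, some $\theta$ satisfies

$$\Pr\nolimits_\theta\big[\|\hat u_t-v\|_0<\epsilon\big]\le\tfrac12\qquad\text{for every homeomorphism }v:X\to\Omega_\theta.\tag{13}$$

In particular, no law is $C^0$-reproducible on this family.

*Proof:* Fix finitely many compact sets whose interiors cover $\Theta$ and over which $E$ is trivialized. The resulting parametrizations $X\to\Omega_\theta$ and their inverses are uniformly equicontinuous.

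By (T8), for each $a>0$ there is therefore a number $b(a)\in(0,a)$ with the following extension property. Let $\sigma$ be a simplex inside one of the compact sets. Suppose that a continuous family of homeomorphisms of $\Omega_\theta$, $\theta\in\partial\sigma$, moves points by less than $b(a)$. Then it extends over $\sigma$ to a family that moves points by less than $a$.

Let $n=\dim\Theta$. Define $a_n=1$, then $a_l=b(a_{l+1}/2)$ for $l=n-1,\dots,0$, and finally $\epsilon=a_0/4$.

Suppose that (13) fails for every $\theta$. By (3) and compactness, there are a finite open cover $O_i$ and homeomorphisms $v_i$ from $X$ onto fibres of $E$ such that the open $\epsilon$-ball about $v_i$ has $P_\theta$-measure above $1/2$ throughout $O_i$. By local triviality, the cover can be chosen so that $O_i$ also carries a continuous family of homeomorphisms $v_i(\theta):X\to\Omega_\theta$ with $\|v_i(\theta)-v_i\|_0<\epsilon$.

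Two events of probability above $1/2$ intersect. Therefore

$$\|v_i(\theta)-v_j(\theta)\|_0<4\epsilon=a_0\qquad\text{on }O_i\cap O_j.\tag{14}$$

Triangulate $\Theta$ so that each simplex lies in some $O_i$ and in one of the compact sets. We construct a continuous family of homeomorphisms $w(\theta):X\to\Omega_\theta$ over successive skeleta. On the $l$-skeleton we require

$$\|w(\theta)-v_i(\theta)\|_0<a_l\qquad\text{whenever }\theta\in O_i.$$

At a vertex choose any available $v_i(\theta)$; the requirement follows from (14).

Now let $\sigma\subset O_i$ be an $(l+1)$-simplex. On $\partial\sigma$ the homeomorphisms $g_\theta=w(\theta)\circ v_i(\theta)^{-1}$ move points by less than $a_l$. Extend them over $\sigma$ so that they move points by less than $a_{l+1}/2$, and put $w(\theta)=g_\theta\circ v_i(\theta)$. By (14), the distance from $w(\theta)$ to every available $v_j(\theta)$ is less than $a_{l+1}/2+a_0\le a_{l+1}$.

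The induction produces a trivialization of $E$, contrary to Lemma IV-B.1. ◇

## V. CONCLUSIONS

For smooth inputs on an unknown embedded ball, a density matching diffeomorphism can be learned $C^1$-reproducibly if and only if $d\le3$. In every dimension, one law learns such a map reproducibly in the uniform norm, with bounded distortion and asymptotically correct winning probabilities. For polyhedral supports in dimension at least six, even reproducibility in the uniform norm is impossible.

The obstructions concern convergence that is uniform over compact families, and do not exclude convergence without such uniformity. The selection rule of Section III comes from an existence argument, and no convergence rate or efficient implementation is claimed. The polyhedral problem in dimensions two to five is not settled here.
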